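# The Shape of the Optimal Rent–Effort Curve in Perpetual Contracts with Moral Hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal effort varies with the optimal rent in the perpetual Public Private Partnership model of Hajjej, Hillairet, Mnif and Pontier, and in Sannikov's model, which omits its running break-even constraint. We assume a common discount rate, smooth data, a positive marginal cost of effort and a convexity condition on the cost of incentives. The results concern each interval of promised utilities on which the consortium is employed. With the constraint, the effort is single-peaked for all such technologies and all volatilities if and only if the consortium's prudence is at most three times its risk aversion. The curve then bends backward below a critical volatility, and does not above it. Without the constraint, the effort has no more rising phases than the Holmström–Milgrom effort. This yields an exact characterization of the utilities for which it always has at most one; they include all power and exponential utilities. If the utility is left free, every positive continuous function on a compact range of interior rents is uniformly approximated by arcs of optimal curves.

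*Keywords:* Public Private Partnership, moral hazard, optimal effort, prudence, obstacle problem, variation diminishing.

## 1 Introduction

In a Public Private Partnership (PPP), a public entity pays a rent over several decades to a consortium whose effort it cannot see. A basic design question is how the rent should move with the effort that it buys. Part of the PPP literature postulates a linear rule [4, 6]. Hajjej, Hillairet, Mnif and Pontier [3] dropped this postulate. They considered a perpetual contract under which the consortium must break even at every instant, and found in a numerical example that the rent is an increasing convex function of the effort.

Without the break-even constraint, this is the model of Sannikov [13], who computed examples in which the effort is not monotone in the promised utility. Possamaï and Touzi [11] gave a rigorous analysis of its value function and retirement region. Strulovici and Szydlowski [14] obtained sufficient conditions for monotone controls in one-dimensional diffusion problems. Hajjej, Hillairet and Mnif [2] added termination to the PPP model and studied the effort numerically. With exponential utility and monetary effort costs, the optimal effort is constant (Holmström and Milgrom [5]). After adding limited liability to that finite-horizon model, Bovo, De Angelis and Villeneuve [1] proved for quadratic costs that the effort is increasing and concave in the continuation value. For the perpetual models we know of no earlier bound on the number of turns of the effort, and no necessary and sufficient condition for a given shape.

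This paper provides both, for the class of technologies in Assumption 2.1. Let $U$ be the consortium's utility. Write $\gamma=-U''/U'$ for its risk aversion and $\pi=-U'''/U''$ for its prudence [9]. On each interval of promised utilities where the consortium is employed, the rent is non-decreasing, and the effort behaves as follows.

1. With the break-even constraint, the effort is single-peaked for all technologies and volatilities if and only if $\pi\le3\gamma$ (Theorem 4.6). In that case there is a threshold $\sigma^*\in(0,\infty)$. The effort ends by falling if the volatility is below $\sigma^*$, and is non-decreasing if it is above (Theorem 4.7).
2. Without the constraint, the effort has no more rising phases than the static Holmström–Milgrom effort evaluated at the current rent. It has the form "down, up, down" for all technologies and volatilities if and only if $(\pi-3\gamma)^+/U'$ is non-increasing; some of the three phases may be empty. For quadratic costs we compute the largest possible number of rising phases, for every $U$ (Theorem 4.8).
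3. In both models, if $U$ is left free, any positive continuous function on a compact range of interior rents is uniformly close to an arc of an optimal curve (Theorem 4.5).

The condition $\pi\le3\gamma$ is the one that Jewitt [7] introduced for another purpose, the validity of the static first-order approach. The reduction to a control problem and the ratio form of the HJB equation are due to Sannikov [13], and convex conjugates are used in [11]. Our main observation is that, in the dual variable and where the constraint is slack, the curves of constant effort are straight lines. Crossings of these lines can then be counted, in the spirit of the classical variation-diminishing theorems [8].

Section 2 states the problem and Section 3 solves it; this requires correcting the boundary conditions of [3]. Section 4 proves the shape theorems. The dual value function is constructed in Appendix A.

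## 2 The contracting problem

### 2.1 Social value, effort and rent

We use the weak formulation, as in [2, 13]. The social value $X$ is the canonical process on $C(\mathbb R_+)$, with filtration $(\mathcal F_t)$. An **effort** is a progressive process $A$ with values in a compact interval $[0,\bar a]$. It determines the law $\mathbb P^A$ under which
$$dX_t=(\varphi(A_t)+k)\,dt+\sigma\,dW^A_t ,$$
where $W^A$ is a Brownian motion, $\sigma>0$, and $k\ge0$ is the mean operating cost. These laws are equivalent on each $\mathcal F_t$, and null sets are understood on each finite horizon.

A **rent** is a real-valued progressive process with $k\le R\le\bar r$, where $\bar r\in(k,\infty]$. It gives the utility $u_t=U(R_t-k)$. We denote by $\mathcal U$ the interval of possible values of $u_t$, and set $G=U^{-1}$ on $\mathcal U$.

### 2.2 Objectives of the two parties

Both parties discount at rate $\delta>0$. Their normalized payoffs are
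$$J^C=\mathbb E^A\!\int_0^\infty\!\delta e^{-\delta t}\big(u_t-h(A_t)\big)dt,\qquad J^P=\mathbb E^A\!\int_0^\infty\!\delta e^{-\delta t}\big(\varphi(A_t)-G(u_t)\big)dt .$$
A **contract** is a pair $(R,A)$ such that $J^P>-\infty$ and $A$ maximizes $J^C$ given $R$. We treat two models together.

- In **Model S** nothing more is required. Sannikov's normalization is $\varphi(a)=a$, $k=0$, $\bar r=\infty$.
- In **Model B** a contract must also satisfy the break-even constraint $u_t\ge h(A_t)$ of [3].

For $x\in\mathcal U$, let $v(x)$ be the supremum of $J^P$ over contracts with $J^C=x$. Retiring the consortium with a constant rent shows that $v\ge-G$. An **employment interval** is a connected component of $\{v>-G\}$.

**Assumption 2.1.** *This assumption is in force throughout.*

- *$U$ is continuous on $[0,\infty)$ and $C^3$ on $(0,\infty)$, with $U(0)=0$, $U'>0$, $U''<0$ and $U'(\infty)=0$.*
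- *$\varphi,h\in C^3([0,\bar a])$ vanish at $0$ and have positive derivatives on $[0,\bar a]$; $\varphi$ is concave and $h$ is convex. The function $\beta=h'/\varphi'$ satisfies $\beta'>0$ and $\beta(0)<U'(0+)\le\infty$. We put $\psi=\beta^2/2$.*
- *In Model B, $h(\bar a)\in\mathcal U$ and $(\varphi'/\psi')'<0$. In Model S, $(\varphi'/\beta')'\le0$.*

A **technology** is a triple $(\varphi,h,\bar a)$ satisfying these conditions. The last condition says that $\psi$, respectively $\beta$, is convex in the expected output $\varphi$. It replaces the convexity of $h\circ\psi^{-1}$ assumed in [3]. Since $\psi'=\beta\beta'$, we have $(\varphi'/\psi')'<0$ in both models.

**Example 2.2.** The functions of [3, Example 3.3] satisfy the condition of Model B, because $\psi$ is affine and $\varphi''<0$. When $\varphi(a)=a$, the condition of Model S is $h'''\ge0$. Both conditions hold for the **quadratic technologies**
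$$\varphi(a)=\zeta a,\qquad h(a)=\zeta\big(\beta_0a+\tfrac12a^2\big),\qquad \zeta,\beta_0>0. \tag{2.1}$$

### 2.3 Incentive compatibility

The next lemma is due to Sannikov [13]; we recall the argument. Let $V_t$ be the consortium's continuation value, normalized like $J^C$.

**Lemma 2.3.** *For every contract, $V$ takes values in $\mathcal U$ and*
$$dV_t=\delta\big(V_t-u_t+h(A_t)\big)dt+\delta\sigma Z_t\,dW^A_t, \tag{2.2}$$
*with $Z_t\ge\beta(A_t)$ almost everywhere on $\{A_t>0\}$. Conversely, suppose that $R$ is bounded and that a bounded adapted process $V$ satisfies (2.2) with $Z=\beta(A)\mathbf 1_{A>0}$. Then $A$ is a best response to $R$, and $J^C=V_0$.*

**Proof.** Equation (2.2) is the martingale representation property, which is preserved by Girsanov transformations. Let $\tau$ be a bounded stopping time with $\int_0^\tau Z^2dt$ bounded. Using $A'$ until $\tau$, and $A$ afterwards, changes $J^C$ by
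$$\mathbb E^{A'}\!\int_0^\tau\delta e^{-\delta t}\Big[Z_t\big(\varphi(A'_t)-\varphi(A_t)\big)-h(A'_t)+h(A_t)\Big]dt .$$
Choose for $A'_t$ the maximizer of $Z_t\varphi-h$ on $[0,A_t]$. The change cannot be positive, so $A'=A$ almost everywhere. This gives the bound on $Z$. Moreover $V\ge0$, since the consortium may stop working, and $G(V_t)$ is at most the expected discounted net rent, by Jensen's inequality.

For the converse, boundedness allows $\tau=\infty$, and the integrand is non-positive for every $A'$. ∎

Only downward deviations were used in the first part. Hence nothing below changes if the break-even constraint also restricts deviations, as it does in [3].

## 3 Value function and optimal contract

### 3.1 The HJB equation in the dual variable

Put $\varepsilon=\delta\sigma^2$. Where the consortium works, Lemma 2.3 suggests the equation
$$v=\max_{u,a}\big\{\varphi(a)-G(u)+(x-u+h(a))v'+\varepsilon\psi(a)v''\big\}.$$
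Set $\lambda=-v'(x)$ and $w(\lambda)=v(x)+\lambda x$, so that formally $w'=x$ and $w''=-1/v''$. The equation becomes $w=H(\lambda,1/w'')$, where
$$H(\lambda,m)=\max_{a\in[0,\bar a]}\{g(\lambda,a)-\varepsilon m\psi(a)\},\qquad g(\lambda,a)=\varphi(a)-\lambda h(a)+\max_u\{\lambda u-G(u)\}.$$
The last maximum is over $u\in\mathcal U$, with $u\ge h(a)$ in Model B. We now make this rigorous.

Define
$$\Phi(\lambda)=\max_{u\in\mathcal U}\{\lambda u-G(u)\},\qquad \underline\lambda=\frac1{U'(0+)},\qquad \bar\lambda=\frac1{U'(\bar r-k)},\qquad\lambda^*=\frac1{\beta(0)}>\underline\lambda .$$
The function $\Phi$ is convex and $\Phi'$ is locally absolutely continuous. Also, $\Phi$ vanishes on $(-\infty,\underline\lambda]$ and is affine beyond $\bar\lambda$. For $\lambda=1/U'(c)\in(\underline\lambda,\bar\lambda)$, differentiation gives
$$\Phi''=\frac1{m_0},\qquad m_0(\lambda)=-\frac{U''(c)}{U'(c)^3},\qquad m_0'(\lambda)=-\chi(c),\qquad\text{where }\ \chi:=\frac{\pi-3\gamma}{U'} . \tag{3.1}$$

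Let $\kappa(a)=G'(h(a))$ in Model B and $\kappa(a)=-\infty$ in Model S. Then
$$g(\lambda,a)=\begin{cases}\varphi(a)-G(h(a)),&\lambda\le\kappa(a),\\ \varphi(a)-\lambda h(a)+\Phi(\lambda),&\lambda\ge\kappa(a),\end{cases}\qquad \partial_ag=\varphi'(a)-h'(a)\max(\lambda,\kappa(a)). \tag{3.2}$$
Finally, set
$$M(\lambda,\xi)=\max_a\frac{g(\lambda,a)-\xi}{\psi(a)},\qquad K=\frac{\varepsilon}{M^+}\in(0,\infty],\qquad M_0(\lambda)=M(\lambda,\Phi(\lambda)).$$
The function $M$ is locally Lipschitz and strictly decreasing in $\xi$. The relation $\xi=H(\lambda,m)$ is equivalent to $\varepsilon m=M(\lambda,\xi)$.

By (3.2), $g-\Phi$ is non-increasing in $\lambda$, vanishes at $a=0$, and is at most $\varphi-\lambda h$. Moreover $\partial_ag(\lambda,0)>0$ for $\lambda<\lambda^*$. Hence $M_0$ is non-increasing, positive on $(-\infty,\lambda^*)$, zero on $[\lambda^*,\infty)$, and at most $C(1+|\lambda|)$.

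**Proposition 3.1.** *There is a unique convex function $w\in C^1(\mathbb R)$, with $w'$ locally absolutely continuous, such that:*

*(i) $s:=w-\Phi$ is non-negative, with compact support in $(-\infty,\lambda^*)$;*

*(ii) $M(\lambda,w(\lambda))>0$ for $\lambda<\lambda^*$;*

*(iii) $w''\le K(\lambda,w)$ almost everywhere, with equality on $\{s>0\}$.*

*The function $w$ is non-increasing in $\varepsilon$.*

The proof is in Appendix A. To describe the maximizer in $H$, define for $b\in[0,\bar a]$
$$\ell_b(\lambda)=\frac{\varphi'(b)}{\varepsilon\psi'(b)}\big(1-\beta(b)\max(\lambda,\kappa(b))\big),\qquad \Lambda_b(\lambda)=g(\lambda,b)-\varepsilon\psi(b)\ell_b(\lambda).$$
Note that $\ell_b$ is non-increasing in $\lambda$, and that $\Lambda_b$ does not depend on $\varepsilon$.

**Lemma 3.2.** *For $m>0$, the maximizer $\hat a(\lambda,m)$ in $H$ is unique and locally Lipschitz. Let $b\in(0,\bar a)$. If $\hat a(\lambda,m)\ge b$, then $\ell_b(\lambda)>0$. Whenever $\ell_b(\lambda)>0$, the three numbers*
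$$\hat a(\lambda,m)-b,\qquad \frac1m-\frac1{\ell_b(\lambda)},\qquad H(\lambda,m)-\Lambda_b(\lambda)$$
*have the same sign.*

**Proof.** The derivative of $g-\varepsilon m\psi$ at $b$ is $\varepsilon\psi'(b)(\ell_b-m)$. In Model B, and in Model S when $\lambda\ge0$, $\varepsilon\ell_b$ is the product of $\varphi'/\psi'$ and a non-increasing function of $b$. In Model S when $\lambda<0$, it equals $\varphi'/\psi'+|\lambda|\varphi'/\beta'$. So there is a constant $\eta_0>0$ such that
$$\ell_b-\ell_{b'}\ge\eta_0(b'-b)\min(1,\ell_{b'})\qquad\text{whenever }b<b'\text{ and }\ell_{b'}>0 .$$
Thus the maximizer is unique, and $\hat a-b$ has the sign of $\ell_b-m$.

If $b=\hat a(\lambda,m)<b'=\hat a(\lambda',m')$, then $\ell_b(\lambda)\le m$ and $\ell_{b'}(\lambda')\ge m'$. Hence $\eta_0(b'-b)\min(1,m')\le C|\lambda-\lambda'|+|m-m'|$, which is the Lipschitz property.

Finally, when $\ell_b>0$ we have $\hat a(\lambda,\ell_b)=b$, so $\Lambda_b=H(\lambda,\ell_b)$. As $H$ is strictly decreasing in $m$, the last claim follows. ∎

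### 3.2 Verification theorem

Let $J=(\lambda_-,\lambda_+)$ be a component of $\{s>0\}$. Then $s=s'=0$ at $\lambda_\pm$. On $\bar J$ put
$$m=1/w''=M(\cdot,w)/\varepsilon,\qquad \alpha(\lambda)=\hat a(\lambda,m(\lambda)).$$
Both functions are Lipschitz, and $w=H(\cdot,m)$. Moreover $\alpha>0$, because $g(\lambda,0)-\varepsilon m\psi(0)<\Phi\le w$. The map $w'$ is an increasing $C^1$ diffeomorphism of $\bar J$ onto its image. For $x=w'(\lambda)$, define
$$a^*(x)=\alpha(\lambda),\qquad u^*(x)=\Phi'\big(\max(\lambda,\kappa(\alpha(\lambda)))\big),\qquad r^*(x)=k+G(u^*(x)).$$
Thus $u^*=\Phi'(\lambda)$ in Model S, and $u^*=\max(\Phi'(\lambda),h(a^*))$ in Model B. At the two ends of the interval, these values are the one-sided limits.

**Theorem 3.3.** *For $x\in\mathcal U$, $v(x)=\min_\lambda\{w(\lambda)-\lambda x\}$. The employment intervals are the sets $w'(J)$. For $x\in w'(J)$, the following contract is optimal. Solve*
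$$dV_t=\delta\big(V_t-u^*(V_t)+h(a^*(V_t))\big)dt+\delta\beta(a^*(V_t))\big(dX_t-(\varphi(a^*(V_t))+k)dt\big),\quad V_0=x, \tag{3.3}$$
*until the exit time $\tau$ from $w'(J)$. Use the rent $r^*(V_t)$ and the effort $a^*(V_t)$ before $\tau$, and the rent $k+G(V_\tau)$ with zero effort afterwards. Every optimal contract agrees with this one before $\tau$.*

**Proof.** Write $\bar v$ for the minimum in the statement.

*Step 1: properties of $\bar v$.* The range of $w'$ is $\mathcal U$, and $\bar v(x)=w(\lambda)-\lambda x$ whenever $w'(\lambda)=x$. If $s(\lambda)>0$, this exceeds $\Phi(\lambda)-\lambda x\ge-G(x)$. If $s(\lambda)=0$, then $x=\Phi'(\lambda)$ and $\bar v(x)=-G(x)$.

The function $\bar v$ is concave. Its slopes are finite at those endpoints of $\mathcal U$ which belong to $\mathcal U$, and we extend it affinely past them. Let $\lambda(x)=-\bar v'_-(x)$, so that $w'(\lambda(x))=x$ on $\mathcal U$. Since $K(\cdot,w)$ is continuous below $\lambda^*$ and $M(\cdot,w)=0$ from $\lambda^*$ on, Proposition 3.1(iii) gives
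$$-\varepsilon\bar v''(x)\ge M\big(\lambda(x),w(\lambda(x))\big)\ge0\qquad\text{for almost every }x\in\mathcal U .$$

*Step 2: $v\le\bar v$.* For a contract with $J^C=x$, put
$$N_t=\int_0^t\delta e^{-\delta t'}\big(\varphi(A_{t'})-G(u_{t'})\big)dt'+e^{-\delta t}\bar v(V_t).$$
Apply the Itô–Tanaka and occupation time formulas [12, Ch. VI]. The singular part of $\bar v''$ is non-positive. So, with $\lambda_t=\lambda(V_t)$, the finite variation part of $dN_t$ is at most
$$\delta e^{-\delta t}\Big[g(\lambda_t,A_t)-w(\lambda_t)-\tfrac12Z_t^2M(\lambda_t,w(\lambda_t))\Big]dt .$$
The bracket is non-positive. If $A_t=0$, this is because $\Phi\le w$. If $A_t>0$, it is because $Z_t^2/2\ge\psi(A_t)$. Hence $N$ is a local supermartingale.

By Jensen's inequality, the public's continuation payoff is at most $\varphi(\bar a)-G(V_t)\le\varphi(\bar a)+\bar v(V_t)$. Along a localizing sequence $\tau_n\uparrow\infty$ we obtain
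$$J^P\le\mathbb E^AN_{\tau_n}+\varphi(\bar a)\,\mathbb E^Ae^{-\delta\tau_n}\le\bar v(x)+o(1).$$

*Step 3: attainment and uniqueness.* Outside the sets $w'(J)$, retirement attains $\bar v$. Inside, extend the coefficients of (3.3) by constants. Under $\mathbb P^0$, the drift is bounded, and the diffusion coefficient is bounded, bounded away from zero and of bounded variation. Nakao's theorem [10] gives pathwise uniqueness for such equations. With weak existence and the Yamada–Watanabe theorem, this yields a solution adapted to $X$.

By Lemma 2.3, applied to $V_{\cdot\wedge\tau}$, the pair described is a contract with $J^C=x$. For it $N$ is a bounded martingale, so $J^P=\bar v(x)$.

For any optimal contract, $N$ has no finite variation part. While $V_t\in w'(J)$, this forces $A_t=a^*(V_t)$, $u_t=u^*(V_t)$ and $Z_t=\beta(A_t)$. Pathwise uniqueness for (3.3) concludes the proof. ∎

**Remark 3.4.** Theorem 3.3 gives $v(0)=0$, and $v=-G<0$ at the upper end of an employment interval. These values differ from the boundary conditions of [3, Proposition 3.4 and Lemma 3.5]. The positive value of $v(0)$ used there comes from a constant rent with positive effort, whereas the best response to a constant rent is zero effort. Also, by Proposition 3.1, $v$ is non-increasing in $\sigma$, unlike the numerical solution in [3].

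## 4 Shape of the rent–effort curve

Since $x=w'(\lambda)$ is an increasing change of variable, it suffices to study $\alpha$ on $\bar J$.

### 4.1 Excursions of the effort

Fix $b\in(0,\bar a)$ and put $f_b=w-\Lambda_b$. The set $J_b=\bar J\cap\{\ell_b>0\}$ is an initial segment of $\bar J$ which contains $\{\alpha\ge b\}$. By Lemma 3.2,
$$\alpha-b,\qquad \frac1m-\frac1{\ell_b}\qquad\text{and}\qquad f_b\qquad\text{have the same sign on }J_b. \tag{4.1}$$

For $\lambda\le\kappa(b)$, $\Lambda_b$ is constant. As $w'>0$ on $J$,
$$f_b\text{ is strictly increasing on }\bar J\cap(-\infty,\kappa(b)]. \tag{4.2}$$
For $\lambda\ge\kappa(b)$, we have $\Lambda_b=\Phi-e_b$, where
$$e_b(\lambda)=\frac{\psi(b)}{\psi'(b)}\big(\varphi'(b)-\lambda h'(b)\big)-\big(\varphi(b)-\lambda h(b)\big).$$
The essential point is that $e_b$ is affine. Consequently, on $J_b\cap[\kappa(b),\infty)$,
$$f_b=s+e_b,\qquad f_b''=\Big(\frac1m-\frac1{\ell_b}\Big)-\nu_b,\qquad\text{where }\ \nu_b:=\Phi''-\frac1{\ell_b}. \tag{4.3}$$
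The first term of $f_b''$ has the sign of $f_b$, and $\nu_b$ is explicit in the data.

For $\lambda<\lambda^*$, let $\underline a(\lambda)=\hat a(\lambda,M_0(\lambda)/\varepsilon)$. This function is continuous, positive and independent of $\varepsilon$. It gives the effort at the ends: $\alpha(\lambda_\pm)=\underline a(\lambda_\pm)$.

**Lemma 4.1.** *Suppose that $\kappa(b)\le\lambda<\lambda^*$ and $\underline a(\lambda)\ge b$. Then $e_b(\lambda)\ge0$, with equality if and only if $\underline a(\lambda)=b$, and the slope $e_b'$ is negative.*

**Proof.** Since $H(\lambda,M_0/\varepsilon)=\Phi$, Lemma 3.2 gives the first claim. It also gives $\ell_b(\lambda)>0$, that is, $\lambda<1/\beta(b)$. Now $h(b)=\int_0^b\beta\varphi'<\beta(b)\varphi(b)$, so
$$e_b(1/\beta(b))=h(b)/\beta(b)-\varphi(b)<0\le e_b(\lambda).$$
Hence $e_b'<0$. ∎

**Lemma 4.2.** *Let $p<q$ be points of $\bar J$ with $p\ge\kappa(b)$ and $\alpha(p)=b$.*

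*(i) If $\alpha>b$ on $(p,q)$, and either $\alpha(q)=b$ or $q=\lambda_+$, then $\int_p^q\nu_b>0$.*

*(ii) If $\alpha<b$ on $(p,q)$ and $\alpha(q)=b$, then $\int_p^q\nu_b<0$.*

**Proof.** In both cases $\alpha(q)\ge b$, so $[p,q]\subset J_b$. In case (i), (4.1) gives $f_b'(p+)\ge0$. It also gives $f_b'(q-)\le0$ if $\alpha(q)=b$. If $q=\lambda_+$, then $f_b'(q-)=e_b'<0$ by Lemma 4.1. Integrating (4.3) yields
$$\int_p^q\nu_b\ge\int_p^q\Big(\frac1m-\frac1{\ell_b}\Big)>0 .$$
In case (ii) all the signs are reversed. ∎

**Proposition 4.3.** *The following hold on every employment interval.*

*(i) The rent $r^*$ is non-decreasing.*

*(ii) Suppose that at one end $a^*<\bar a$ and, in Model B, $u^*>h(a^*)$. Then $a^*$ is strictly decreasing near that end.*

*(iii) In Model B, suppose that the interval starts at $0$ and $a^*(0+)<\bar a$. Then, near $0$, $a^*$ is strictly increasing and $r^*=k+G(h(a^*))$. In particular, the rent is not an affine function of the effort.*

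**Proof.** In Model B, consider the relatively open set $O=\{\lambda\in\bar J:\lambda<\kappa(\alpha(\lambda))\}$, which equals $\{h(\alpha)>\Phi'\}$. By (4.1) and (4.2), at each point of $O$ where $\alpha<\bar a$, the function $\alpha$ crosses its current level strictly upward. So $\alpha$ is non-decreasing on each component of $O$, and strictly increasing while it is below $\bar a$. As $\Phi'$ is non-decreasing, so is the continuous function $\max(\Phi',h(\alpha))$. This proves (i), which is immediate in Model S.

If the interval starts at $0$, then $\Phi'(\lambda_-)=0$, so $\lambda_-\in O$. This gives (iii), since $G\circ h$ is strictly convex.

For (ii), let $\mu\in\{\lambda_-,\lambda_+\}$ be the end in question, so that $\mu>\kappa(\alpha(\mu))$. Take $\lambda$ near $\mu$ and $b=\alpha(\lambda)$. By Lemma 4.1 and continuity, $f_b'(\lambda)=s'(\lambda)+e_b'<0$. Thus $\alpha$ crosses its current level strictly downward at every such point. ∎

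### 4.2 Small projects

The converse statements rest on the following limit. Take the technology (2.1), fix $\beta_0$, $\bar a$ and a number $y>0$, and let $\zeta\to0$ with $\varepsilon=\zeta/y$. On $(\underline\lambda,\bar\lambda)$ put
$$z=\frac1{\lambda+m_0/y},\qquad D=\tfrac12\big(z-2\beta_0+\lambda\beta_0^2\big).$$
By (3.1), $z'$ has the sign of $\chi-y$. For these technologies $e_b=\frac\zeta2(\beta_0-b-\lambda\beta_0^2)$. So (4.1) and (4.3) give, at the points of $\bar J$ with $\lambda\ge\kappa(\bar a)$,
$$\alpha=\min\big\{\bar a,\ 2s/\zeta+\beta_0(1-\lambda\beta_0)\big\}. \tag{4.4}$$

**Lemma 4.4.** *Let $Q\subset(\underline\lambda,\bar\lambda)$ be a compact interval on which $0<z-\beta_0<\bar a$, and let $\eta>0$. In both models, for all small $\zeta$, we have $Q\subset(\kappa(\bar a),\infty)$ and*
$$(D-\eta)^+\le s/\zeta\le(D+\eta)^+\qquad\text{on }Q .$$
*In particular, if $D>0$ on $Q$, then $Q$ lies in one component $J$ for small $\zeta$, and $\alpha\to z-\beta_0$ uniformly on $Q$. In Model S, moreover, $s(-1)=0$ for small $\zeta$.*

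**Proof.** In Model B, $\kappa(\bar a)\to\underline\lambda$, so the constraint is slack near $Q$ for small $\zeta$. There, $\tilde s=s/\zeta$ satisfies $\zeta\tilde s''\le\Gamma(\lambda,\tilde s)$, with equality where $\tilde s>0$. Here
$$\Gamma(\lambda,\xi)=K(\lambda,\Phi(\lambda)+\zeta\xi)-\Phi''(\lambda)$$
does not depend on $\zeta$. It is continuous with values in $(-\infty,\infty]$, and non-decreasing in $\xi$. It has the sign of $\xi-D(\lambda)$, because
$$D=\max_a\big\{a-\lambda(\beta_0a+\tfrac12a^2)-m_0\psi(a)/y\big\},$$
the maximum being attained at $a=z-\beta_0$.

By compactness, there are $d,\eta_1>0$ such that, for $\mu\in Q$ and $|\lambda-\mu|\le d$,
$$\Gamma(\lambda,\xi)\ge\eta_1\ \text{ if }\xi\ge D(\mu)+\eta,\qquad \Gamma(\lambda,\xi)\le-\eta_1\ \text{ if }\xi\le D(\mu)-\eta .$$
Proposition 3.1 gives $s\le\max_a(\varphi-\lambda h)$, so $\tilde s$ is locally bounded, uniformly in $\zeta$. We may therefore choose $B$, independent of $\mu$ and $\zeta$, such that the parabolas
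$$\Theta_+=(D(\mu)+\eta)^++B(\lambda-\mu)^2,\qquad\Theta_-=D(\mu)-\eta-B(\lambda-\mu)^2$$
satisfy $\Theta_-<\tilde s<\Theta_+$ at $\mu\pm d$.

Let $\zeta<\eta_1/(2B)$. In $(\mu-d,\mu+d)$, the function $\tilde s-\Theta_+$ is convex where it is positive, and $\tilde s-\Theta_-$ is concave where it is negative. Hence $\Theta_-\le\tilde s\le\Theta_+$. Evaluating at $\mu$ proves the bounds, and (4.4) gives the limit of $\alpha$.

In Model S, $\Gamma$ is bounded below by a positive constant for $\lambda$ near $-1$ and $\xi\ge0$. The same argument with $\Theta_+=B(\lambda+1)^2$ gives $s(-1)=0$. ∎

A first consequence is that no shape theorem can hold for all utilities.

**Theorem 4.5.** *Let $0<c_1<c_2<\bar r-k$, let $F:[c_1,c_2]\to(0,\infty)$ be continuous, and let $\eta>0$. There are a smooth utility, a quadratic technology and a volatility with the following property, in both models. On a subinterval of one employment interval, $r^*$ increases strictly from $k+c_1$ to $k+c_2$, and $|a^*-F(r^*-k)|<\eta$.*

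**Proof.** We may assume that $F$ is smooth. Take $0<\beta_0<\min F$ and $\bar a>\max F$. For small $y>0$, the equation
$$\lambda(c)\lambda'(c)=y\Big(\frac1{\beta_0+F(c)}-\lambda(c)\Big),\qquad\lambda(c_1)=\frac1{2(\beta_0+\max F)},$$
has a solution on $[c_1,c_2]$ with $\lambda'>0$. Extend it smoothly to $(0,\infty)$, with $\lambda'>0$ and with $\lambda$ proportional to $\sqrt c$ near $0$ and near $\infty$. Put $U(c)=\int_0^c1/\lambda$.

Then $m_0=\lambda\lambda'$. So $z=\beta_0+F$ and $D>0$ on $Q=[\lambda(c_1),\lambda(c_2)]$, and Lemma 4.4 applies. ∎

### 4.3 The curve under the break-even constraint

A function $f$ is **single-peaked** if there are no $x_1<x_2<x_3$ with $f(x_2)<\min(f(x_1),f(x_3))$. Monotone functions are included.

**Theorem 4.6.** *In Model B, fix $U$, $\bar r$ and $\delta$. The following are equivalent.*

*(a) $\pi\le3\gamma$ on $(0,\bar r-k)$.*

*(b) For every technology and every $\sigma>0$, the optimal effort is single-peaked on every employment interval.*

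**Proof.** *Step 1: (a) implies (b).* By (3.1), $\Phi''$ is non-increasing on $(\underline\lambda,\infty)$. Suppose that $\mu_1<\mu_2<\mu_3$ in $\bar J$ and
$$\alpha(\mu_2)<b<\min(\alpha(\mu_1),\alpha(\mu_3)).$$
Let $p<q$ be the endpoints of the component of $\{\alpha<b\}$ containing $\mu_2$. Let $p'<q'$ be those of the component of $\{\alpha>b\}$ containing $\mu_3$. Then $q\le p'$ and $[\lambda_-,q']\subset J_b$.

Since $f_b(\mu_1)>0=f_b(p)$, (4.2) forces $p>\kappa(b)>\underline\lambda$. So $\nu_b=\Phi''-1/\ell_b$ is decreasing on $[p,q']$. But Lemma 4.2 gives $\int_p^q\nu_b<0<\int_{p'}^{q'}\nu_b$, a contradiction.

*Step 2: (b) implies (a).* Suppose that $\chi(c)>0$ for some $c\in(0,\bar r-k)$. Put $\mu=1/U'(c)$ and take $0<y<\chi(c)$, so that $z'(\mu)>0$. As $0<z(\mu)<1/\mu$, there is $\beta_0\in(0,1/\mu)$ with
$$\beta_0(2-\mu\beta_0)=z(\mu).$$
Then $z(\mu)>\beta_0$, $D(\mu)=0$ and $D'(\mu)>0$. Take $\bar a>z(\mu)$, and apply Lemma 4.4 on $[\mu-d,\mu+2d]$ with $d$ small. For small $\zeta$,
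$$s(\mu-d)=0,\qquad s>0\ \text{ on }[\mu+d,\mu+2d],\qquad\alpha(\mu+d)<\alpha(\mu+2d).$$
The component containing $\mu+d$ therefore starts at some $\lambda_-\in[\mu-d,\mu+d)$. By (4.4), $\alpha'(\lambda_-)=-\beta_0^2<0$. The effort first falls and later rises, so it is not single-peaked. ∎

Condition (a) holds for exponential utilities. It holds for $U(c)=c^\theta$ exactly when $\theta\le1/2$. The square root used in [3] is thus the borderline case.

**Theorem 4.7.** *In Model B, assume $\pi\le3\gamma$ on $(0,\bar r-k)$, and fix the technology and $\delta$. There is at most one employment interval, and it has the form $(0,\bar x)$. Moreover, there is $\sigma^*\in(0,\infty)$ such that:*

*(i) for $\sigma<\sigma^*$, the interval exists and $a^*$ is strictly decreasing near $\bar x$, so the rent is not a strictly increasing function of the effort;*

*(ii) for $\sigma>\sigma^*$, $a^*$ is non-decreasing on the interval, if there is one.*

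**Proof.** *Step 1: a single interval.* Suppose that $\lambda_->\underline\lambda$. Since $s=s'=0$ at $\lambda_-$ and $s>0$ on $J$, we have $\varepsilon/M_0(\lambda_-)\ge\Phi''(\lambda_-+)$. Both $M_0$ and $\Phi''$ are non-increasing there, so $s''>\varepsilon/M_0-\Phi''\ge0$ on $J$. This contradicts $s(\lambda_+)=0$.

Hence $\lambda_-\le\underline\lambda$, and $w'(\lambda_-)=0$. Also $\Phi'(\lambda_+)=w'(\lambda_+)>0$, so $\lambda_+>\underline\lambda$. At most one component has these two properties.

*Step 2: a criterion.* Let
$$S=\{\lambda<\lambda^*:\ \underline a(\lambda)<\bar a\ \text{ and }\ \lambda>\kappa(\underline a(\lambda))\}.$$
This set is open and does not depend on $\sigma$. It lies in $(\underline\lambda,\lambda^*)$, and stays away from $\underline\lambda$ because $\kappa(\underline a(\underline\lambda))>\underline\lambda$. It contains all $\lambda$ close to $\lambda^*$, because $\lambda\beta(\underline a(\lambda))<1$ forces $\underline a(\lambda)\to0$.

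Let $\lambda\in S$, $b=\underline a(\lambda)$ and $\lambda<\lambda'<\lambda^*$. Lemma 4.1 at $\lambda$ gives $e_b(\lambda')<0$. The same lemma at $\lambda'$ then gives $\underline a(\lambda')<b$, so $\lambda'\in S$. Thus $S=(\hat\lambda,\lambda^*)$ for some $\hat\lambda\in(\underline\lambda,\lambda^*)$.

If $\lambda_+>\hat\lambda$, Proposition 4.3(ii) shows that $a^*$ is strictly decreasing near $\bar x$. If $\lambda_+\le\hat\lambda$, put $b=\alpha(\lambda_+)$. Either $b=\bar a$, or $\lambda_+\le\kappa(b)$, in which case (4.1) and (4.2) give $\alpha\le b$. In both cases the single-peaked function $\alpha$ is maximal at $\lambda_+$, so it is non-decreasing.

*Step 3: dependence on $\sigma$.* Set $\lambda_+=\underline\lambda$ when $s\equiv0$. By Proposition 3.1, $\lambda_+$ is non-increasing in $\sigma$. We have
$$\Phi'(\lambda^*)\ge\int_{\underline\lambda}^{\lambda_+}w''\ge\frac{\varepsilon(\lambda_+-\underline\lambda)}{M_0(\underline\lambda)},$$
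so $\lambda_+<\hat\lambda$ for large $\sigma$.

Now suppose that $\lambda_+\le\hat\lambda$, so that $s=s'=0$ at $\hat\lambda$. Choose $\eta>0$, independent of $\sigma$, such that $M(\lambda,\Phi(\lambda)+\eta)\ge\eta$ on $[0,\hat\lambda]$. Where $s\le\eta$ on this interval, we have $s''\le\varepsilon/\eta-\Phi''$. For small $\varepsilon$, integrating backward from $\hat\lambda$ shows that $s<\eta$ on all of $[0,\hat\lambda]$. Then
$$0\le s(0)=\int_0^{\hat\lambda}\lambda s''(\lambda)\,d\lambda\le\frac{\varepsilon\hat\lambda^2}{2\eta}-\int_0^{\hat\lambda}\lambda\Phi''(\lambda)\,d\lambda,$$
which fails for small $\varepsilon$. So $\sigma^*=\sup\{\sigma:\lambda_+>\hat\lambda\}$ has the stated properties. ∎

### 4.4 The curve in Sannikov's model

The **number of rises** of a function $f$ is the supremum of the integers $n$ for which there are $x_1<\dots<x_{2n}$ with
$$f(x_1)<f(x_2)>f(x_3)<\dots>f(x_{2n-1})<f(x_{2n}).$$
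A continuous function on a compact interval has at most one rise exactly when it is successively non-increasing, non-decreasing and non-increasing, some phases possibly being empty.

For $\lambda=1/U'(c)\in(\underline\lambda,\bar\lambda)$, let $\alpha_0(\lambda)=\hat a(\lambda,m_0(\lambda))$. In Model S this effort maximizes
$$\varphi(a)-\frac{h(a)}{U'(c)}-\frac{\delta\sigma^2\gamma(c)}2\Big(\frac{\beta(a)}{U'(c)}\Big)^2 .$$
This is the certainty equivalent of Holmström and Milgrom [5], with marginal utility and risk aversion frozen at the rent $k+c$. We call $\alpha_0$ the **Holmström–Milgrom effort**, and extend it by zero to $\mathbb R$.

Say that $\chi$ has $n$ upcrossings of $y$ if there are $c_1<\dots<c_{2n}$ in $(0,\bar r-k)$ with $\chi(c_{2j-1})<y<\chi(c_{2j})$ for all $j$. Define
$$\mathcal N(U)=1+\sup\{n\ge0:\ \chi\text{ has }n\text{ upcrossings of some }y>0\}.$$
Then $\mathcal N(U)=1$ if and only if $\chi^+$ is non-increasing.

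**Theorem 4.8.** *In Model S, fix $U$, $\bar r$ and $\delta$.*

*(i) On every employment interval, the number of rises of $a^*$ is at most the number of rises of $\alpha_0$ on $\mathbb R$.*

*(ii) The supremum of the number of rises of $a^*$, over quadratic technologies, volatilities and employment intervals, is exactly $\mathcal N(U)$.*

*(iii) The effort has at most one rise, for every technology, volatility and employment interval, if and only if $(\pi-3\gamma)^+/U'$ is non-increasing on $(0,\bar r-k)$.*

**Proof.** *Step 1: proof of (i).* By Lemma 3.2, $\nu_b$ has the sign of $\alpha_0-b$ almost everywhere on $J_b$. Let $\mu_1<\dots<\mu_{2n}$ exhibit $n$ rises of $\alpha$, and take $0<2\eta<\min_i|\alpha(\mu_{i+1})-\alpha(\mu_i)|$. For $2\le i\le2n$, define a level $b_i$ and an interval $I_i\ni\mu_i$:

- for even $i$, $b_i=\alpha(\mu_i)-\eta$ and $I_i$ is a component of $\{\alpha>b_i\}$;
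- for odd $i$, $b_i=\alpha(\mu_i)+\eta$ and $I_i$ is a component of $\{\alpha<b_i\}$.

Each even level exceeds the adjacent odd levels, so the $I_i$ are disjoint and ordered. We have $\alpha=b_i$ at both ends of $I_i$, except that $I_{2n}$ may reach $\lambda_+$. Lemma 4.2 therefore provides $p_i\in I_i$ with $\alpha_0(p_i)>b_i$ for even $i$, and $\alpha_0(p_i)<b_i$ for odd $i$. Together with any $p_1<0$, where $\alpha_0=0$, these points exhibit $n$ rises of $\alpha_0$.

*Step 2: upper bound in (ii).* For a quadratic technology put $y=\zeta/\varepsilon$. On $(\underline\lambda,\bar\lambda)$, $\alpha_0$ is the projection of $z-\beta_0$ onto $[0,\bar a]$. If $p_1<\dots<p_{2n}$ exhibit $n$ rises of $\alpha_0$, then $p_2,\dots,p_{2n}$ lie in $(\underline\lambda,\bar\lambda)$, and $z$ alternately falls and rises along them. As $z'$ has the sign of $\chi-y$, the function $\chi$ has $n-1$ upcrossings of $y$. Now apply (i).

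*Step 3: lower bound in (ii).* Let $\chi$ have $n-1\ge0$ upcrossings of $y>0$. Taking successive extrema of $z$, we find $\mu_2<\dots<\mu_{2n}$ in $(\underline\lambda,\bar\lambda)$ with
$$z(\mu_2)>z(\mu_3)<\dots<z(\mu_{2n});$$
for $n=1$, any $\mu_2$ will do. On $Q=[\mu_2,\mu_{2n}]$, choose $\beta_0$ and $\bar a$ so that $2\beta_0+\beta_0^2<z<\bar a$. Then $D>0$ on $Q$.

By Lemma 4.4, for small $\zeta$, $Q$ lies in one component $J$ with $\lambda_-\ge-1$, and $\alpha$ alternates along the $\mu_i$ as $z$ does. By (4.4), $\alpha(\lambda_-)\le\beta_0+\beta_0^2<\alpha(\mu_2)$. A point $\mu_1$ close to $\lambda_-$ completes $n$ rises.

*Step 4: proof of (iii).* Necessity follows from (ii). Conversely, let $\chi^+$ be non-increasing, and take any technology. For $b\in(0,\bar a)$,
$$\{\alpha_0>b\}=\{\lambda\in(\underline\lambda,\bar\lambda):m_0-\ell_b<0\},\qquad (m_0-\ell_b)'=\frac{h'(b)}{\varepsilon\psi'(b)}-\chi .$$
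The constant on the right is positive, so this derivative can change sign only from negative to positive. Hence every set $\{\alpha_0>b\}$ is an interval, and $\alpha_0$ has at most one rise. Now apply (i). ∎

If $U'(c)=(c+c_0)^{-\theta}$, then $\chi=(1-2\theta)(c+c_0)^{\theta-1}$, which is non-positive or decreasing. For exponential utilities, $\chi<0$. So the condition in (iii) holds for all power, shifted power, shifted logarithmic and exponential utilities allowed by Assumption 2.1. By Proposition 4.3(ii), the effort does fall near both ends unless it equals $\bar a$ there.

### 4.5 Other exit clauses and an impatient consortium

Outside options and replacement clauses change the boundary conditions [13]. A higher discount rate for the consortium changes the equation [2, 11]. The following statement covers both changes. It concerns classical solutions, and we make no claim about their existence.

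**Proposition 4.9.** *In Model S, suppose that $(\pi/\gamma-3)^+$ is non-increasing, as it is for the utilities just listed. Let $\delta'\ge\delta$. Let $v$ be a $C^2$ function on an open interval, with $v''<0$, which solves*
$$\delta v=\max_{u,a}\big\{\delta(\varphi(a)-G(u))+\delta'(x-u+h(a))v'+\delta'^2\sigma^2\psi(a)v''\big\}.$$
*Then the maximizing effort $a^*$ has at most one interior peak: there are no $x_1<\dots<x_5$ with $a^*(x_1)<a^*(x_2)>a^*(x_3)<a^*(x_4)>a^*(x_5)$.*

**Proof.** Put $\rho=1-\delta/\delta'$, $\varepsilon=\delta'\sigma^2$, $\lambda=-(\delta'/\delta)v'$, $w=(\delta'/\delta)v+\lambda x$ and $m=1/w''$. The equation becomes $H(\lambda,m)=(1-\rho)w+\rho\lambda w'$. The function $f_b=H(\cdot,m)-\Lambda_b$ still satisfies (4.1), and
$$f_b'=w'+\rho\lambda/m-\Phi'+e_b' .$$
At both ends of an interior excursion from the level $b$, we have $m=\ell_b$. So Lemma 4.2 holds for interior excursions with $\nu_b=\Phi''-T_b$, where
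$$T_b=\frac1{\ell_b}+\rho\Big(\frac\lambda{\ell_b}\Big)'=\frac{\varepsilon\psi'(b)}{\varphi'(b)}\Big(\frac1{1-\lambda\beta(b)}+\frac\rho{(1-\lambda\beta(b))^2}\Big)>0 .$$

For $0<\lambda<1/\beta(b)$, $T_b$ is increasing in $b$. It is also a power series in $\lambda$ with positive coefficients, so its elasticity $\lambda T_b'/T_b$ is positive and increasing. By (3.1), the elasticity of $\Phi''$ is $\pi/\gamma-3$. Hence the derivative of $\Phi''/T_b$ can change sign only from positive to negative, and $\{\lambda<1/\beta(b):\Phi''>T_b\}$ is an interval.

Suppose there were two peaks. As in Step 1 of Theorem 4.8, we would find levels $b_2,b_4>b_3$ and points $p_2<p_3<p_4$ with $\nu_{b_2}(p_2)>0$, $\nu_{b_3}(p_3)<0$ and $\nu_{b_4}(p_4)>0$. Then $p_2>0$, so $\nu_{b_3}$ is positive at $p_2$ and $p_4$ and negative at $p_3$. This is a contradiction. ∎

### Conclusion

Within the class of Assumption 2.1, the shapes that the rent–effort curve can take are governed by the single function $(\pi-3\gamma)/U'$. In the PPP model with $\pi\le3\gamma$, an increasing convex relation, as reported in [3], does hold at low promised utilities unless the effort is already maximal. It is the graph of the binding break-even constraint. Below the critical volatility the relation reverses at the top, where a better record is followed by less effort and no lower rent. Finite maturities, and technologies violating the convexity condition, are not covered here.

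## Appendix A: Proof of Proposition 3.1

*Step 1: a variational problem.* Fix $L>0$ and $I=(-L,\lambda^*)$. Over non-negative $s\in H^1_0(I)$, minimize
$$\mathcal E(s)=\int_I\Big(\tfrac12s'^2-\Phi''s+\int_0^{s(\lambda)}K(\lambda,\Phi(\lambda)+\xi)\,d\xi\Big)d\lambda .$$
We have $\mathcal E(0)=0$. The functional is coercive, since $\Phi''\in L^1(I)$ and $K>0$. It is weakly lower semicontinuous by Fatou's lemma, since weak convergence implies uniform convergence. Let $s$ be a minimizer, extended by zero, and put $w=\Phi+s$.

*Step 2: downward variations.* Let $\Theta\ge0$ be a test function supported in $\{s>0\}$. Comparing $s$ with $s-\eta\Theta$ and letting $\eta\downarrow0$ gives, by monotone convergence,
$$\int\Theta\,K(\cdot,w)\le-\int w'\Theta' .$$
So $w''\ge K(\cdot,w)>0$ on $\{s>0\}$ in the sense of distributions. Thus $w$ has a local supporting line at every point of $\{s>0\}$. At every other point it is supported by the tangent to $\Phi$. A continuous function with this property is convex. In particular, $0\le w'\le\Phi'(\lambda^*)$ on $I$.

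It follows that $K(\cdot,w)$ is integrable over each component of $\{s>0\}$, and that $M(\cdot,w)$ is Lipschitz on $\bar I$. The reciprocal of a non-negative Lipschitz function is not integrable on either side of a zero. Hence $M(\cdot,w)>0$ on the closure of each component. At the other points below $\lambda^*$, it equals $M_0>0$. This proves (ii).

*Step 3: upward variations.* By (ii), $K$ is finite and continuous near the graph of $w$ over any compact subset of $I$. Comparing $s$ with $s+\eta\Theta$, for any test function $\Theta\ge0$ on $I$, gives $w''\le K(\cdot,w)$. So $w'$ is locally Lipschitz on $I$, and (iii) holds there. Outside $I$, (iii) is trivial.

*Step 4: the support.* No component ends at $\lambda^*$, because $M_0(\lambda^*)=0$. In a left neighbourhood of $\lambda^*$, $\Phi''$ is bounded and $K(\cdot,w)\ge\varepsilon/M_0>\Phi''$. No component lies inside that neighbourhood, since $s$ would be convex on it. Therefore $s$ vanishes near $\lambda^*$.

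If $s(-l)>0$ for some $l>0$, then $s=w>0$ on $[-l,0]$, and
$$\Phi'(\lambda^*)\ge\int_{-l}^0\frac{\varepsilon\,d\lambda}{C(1+|\lambda|)} .$$
This bounds $l$ independently of $L$. Taking $L$ larger than this bound gives (i) and the stated regularity on $\mathbb R$.

*Step 5: comparison.* Let $w_1,w_2$ satisfy (i)–(iii) for $\varepsilon_1\le\varepsilon_2$. On the bounded open set $\{w_2>w_1\}$ we have $w_2>\Phi$, so
$$w_2''=\frac{\varepsilon_2}{M(\cdot,w_2)}\ge\frac{\varepsilon_1}{M(\cdot,w_1)}\ge w_1'' .$$
Thus $w_2-w_1$ is convex on each component of this set and vanishes at its ends. The set is therefore empty. This proves both uniqueness and monotonicity in $\varepsilon$. ∎
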